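\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Asymptotic independence of discrete-time hazard rate estimators:
A conditional binomial approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lifetimes in a securitized pool of leases are recorded monthly and are subject
to left-truncation and right-censoring. For such data, Lautier, Pozdnyakov, and
Yan proved that the hazard rate estimators are consistent and have a joint
normal limit with a diagonal covariance matrix. We give a short, elementary
proof of their theorem in its full generality. Given the history of the pool
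before any one age, the number of terminations at that age is exactly binomial.
The de Moivre--Laplace theorem supplies a conditional limit that does not depend
on the history, and the joint distribution function then factors one age at a
time. The proof involves no linearization, no covariance calculation, and no
multivariate or martingale central limit theorem. The same factorization gives
an explicit finite-sample bound on the error of the joint normal approximation.

\medskip
\noindent\textbf{\textit{Keywords---}} asset-backed securities,
de Moivre--Laplace theorem, incomplete data, life table
\end{abstract}

\section{Introduction}

By the figures collected in \citet{lautier_2023}, asset-backed securities (ABS)
account for more than \$170 billion of the investments of life insurers. The
value of such a security depends on when its underlying contracts terminate,
and the distribution of that time must be estimated from data that is discrete,
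left-truncated, and right-censored. The main theorem of
\citet[][Theorem 3.1]{lautier_2023} describes the resulting estimation error:
the hazard rate estimators at different ages are asymptotically normal and
independent. An investor may therefore simulate the error separately at each
age and pass it through a pricing formula.

The classical treatments of left-truncation \citep{woodroofe_1985,tsai_1987}
derive their limit laws for continuous distributions. In discrete time, the
available arguments fall roughly into three groups. The first linearizes the
estimators, finds a covariance matrix, and applies the multivariate central
limit theorem (CLT). This is the method of \citet{lautier_2021,lautier_2023};
for life tables, see also \citet{breslow_1974}. The second works with counting
processes and martingales
\citep[e.g.,][]{sengupta_1993,scholz_2024,hjort_2026}. The third, due to
\citet{bergman_1982}, extends samples of random length to independent sequences
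and transfers limit theorems back from the extended sequences.

Our contribution is a proof that needs only the normal approximation to a
single binomial distribution. It rests on two old ideas. The description of a
life table as a chain of conditional binomials is found in
\citet{chiang_1960}, and it underlies the practice of treating the counts as
though they were independent \citep[e.g.,][]{efron_1988}. The passage from
marginal and conditional limits to a joint limit is the subject of
\citet{sethuraman_1961} and is used for two-phase sampling by
\citet{chen_2007}. We claim neither idea as new, and we prove what we need of
each. Our point is that together they already give the whole theorem, with
truncation and censoring, so that the usual intermediate steps can be dropped.

Section~\ref{sec:prelim} sets out the model, and Section~\ref{sec:est} states
the theorem and a finite-sample companion. Section~\ref{sec:remarks} compares
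the proof with the alternatives, and Section~\ref{sec:conclusion} concludes.
Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

We adopt the model and notation of \citet{lautier_2023}, but we use none of
their results.

\subsection{Left-truncation}

Let $X \in \{1,\ldots,\omega\}$ be the age at which a lease terminates, and let
$Y \in \{\Delta+1,\ldots,\Delta+m\}$ be the age at which it would first be
observed in the trust. The integers $\omega$, $\Delta$, and $m$ are fixed, and
$X$ and $Y$ are independent. A lease enters the trust only if $X \geq Y$, an
event of probability $\alpha > 0$.

\subsection{Right-censoring}

Observation stops at a calendar time $\varepsilon$, with
$m+\Delta+1 \leq \varepsilon \leq m+\omega$. A lease is then censored at age
$C = Y+\tau$, where $\tau = \varepsilon-(m+\Delta+1)$, and the observable ages
run from $\Delta+1$ to $\xi = \min(\omega,\varepsilon-1)$.
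\citet{lautier_2023} remark that $C$ may be any function of $Y$ with
$C \geq Y$. We allow this throughout.

\subsection{Sampling}

The pairs $(X_i,Y_i)$, $i \geq 1$, are independent draws from the law of
$(X,Y)$ given $X \geq Y$. That is, $Y_i \leq X_i$ and
\begin{equation}
\Pr(X_i = x, Y_i = y) = \frac{\Pr(X=x)\Pr(Y=y)}{\alpha}, \qquad y \leq x.
\label{eq:law}
\end{equation}
With $C_i$ the censoring age that corresponds to $Y_i$, the data consists of
$Y_i$, $\min(X_i,C_i)$, and $\mathbf{1}_{X_i \leq C_i}$ for $1 \leq i \leq n$.

\section{Estimation}
\label{sec:est}

For $\Delta+1 \leq k \leq \xi$, we wish to estimate the hazard rate
$\lambda(k) = \Pr(X=k)/\Pr(X \geq k)$. Call lease $i$ \emph{at risk} at age $k$
if $Y_i \leq k \leq \min(X_i,C_i)$, and put
\begin{equation*}
U_{\tau}(k) = \Pr(Y_i \leq k \leq \min(X_i,C_i)),
\qquad
f_{*,\tau}(k) = \Pr(X_i = k \leq C_i).
\end{equation*}
As in \citet{lautier_2023}, $U_{\tau}(k) > 0$ at these ages; the quantities in
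the theorem are otherwise undefined. The numbers of leases at risk and of
observed terminations are
\begin{equation*}
R_k = \sum_{i=1}^{n} \mathbf{1}_{Y_i \leq k \leq \min(X_i,C_i)}
\quad \text{and} \quad
D_k = \sum_{i=1}^{n} \mathbf{1}_{X_i = k \leq C_i}.
\end{equation*}
Because $Y_i \leq X_i$, the count $D_k$ is exactly the number of leases at risk
at age $k$ that have $X_i = k$. The estimator is
\begin{equation*}
\hat{\lambda}_{\tau,n}(k) = D_k / R_k.
\end{equation*}
We set it to zero when $R_k = 0$. This event has probability
$\{1-U_{\tau}(k)\}^n \to 0$, so the convention does not affect the limits.

\begin{theorem}[{\citealp[Theorem 3.1]{lautier_2023}}]
\label{thm:main}
Let $\hat{\mathbf{\Lambda}}_{\tau,n}$ and $\mathbf{\Lambda}_{\tau}$ be the
vectors with components $\hat{\lambda}_{\tau,n}(k)$ and
$f_{*,\tau}(k)/U_{\tau}(k)$, respectively, for $\Delta+1 \leq k \leq \xi$. The
components of $\mathbf{\Lambda}_{\tau}$ are the hazard rates $\lambda(k)$ and,
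as $n \to \infty$,
\begin{enumerate}[label=(\roman*)]
\item $\hat{\mathbf{\Lambda}}_{\tau,n}
\overset{\mathcal{P}}{\longrightarrow} \mathbf{\Lambda}_{\tau}$;
\item $\sqrt{n}\,(\hat{\mathbf{\Lambda}}_{\tau,n} - \mathbf{\Lambda}_{\tau})
\overset{\mathcal{L}}{\longrightarrow} N(\mathbf{0},\mathbf{\Sigma})$,
\end{enumerate}
where
\begin{equation*}
\mathbf{\Sigma} =
\operatorname{diag}(\sigma_{\Delta+1}^2,\ldots,\sigma_{\xi}^2),
\qquad
\sigma_k^2 =
\frac{f_{*,\tau}(k)\{U_{\tau}(k)-f_{*,\tau}(k)\}}{U_{\tau}(k)^3}.
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{sec:main_proof}, and its idea is as follows. Once
the history before age $k$ is known, the earlier estimators are fixed, and
$\hat{\lambda}_{\tau,n}(k)$ is the proportion of heads in $R_k$ new coin
tosses. The history affects only the number of tosses, which is
$nU_{\tau}(k)$ to first order. Its influence therefore disappears in the limit.

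The argument also measures how quickly this happens. Let $\Phi$ be the standard
normal distribution function, and let $\mathcal{J}$ be the set of observable
ages with $0 < \lambda(k) < 1$. (At any other observable age the estimator is
exact as soon as $R_k \geq 1$.)

\begin{corollary}[Finite-Sample Error]
\label{cor:rate}
For $k \in \mathcal{J}$, define the standardized error
\begin{equation*}
T_k = \frac{\sqrt{R_k}\,\{\hat{\lambda}_{\tau,n}(k)-\lambda(k)\}}
{\sqrt{\lambda(k)\{1-\lambda(k)\}}}.
\end{equation*}
For every $n \geq 1$ and all real numbers $t_k$,
\begin{equation*}
\bigg| \Pr(T_k \leq t_k \text{ for all } k \in \mathcal{J})
- \prod_{k \in \mathcal{J}} \Phi(t_k) \bigg|
\leq \sum_{k \in \mathcal{J}}
\frac{1}{\sqrt{2nU_{\tau}(k)\lambda(k)\{1-\lambda(k)\}}}.
\end{equation*}
\end{corollary}

The corollary is proved in Appendix~\ref{sec:rate_proof} and plays no part in
the proof of Theorem~\ref{thm:main}.

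\section{Remarks on methods and assumptions}
\label{sec:remarks}

We first compare with \citet[][Appendix A.1]{lautier_2023}. That proof derives
two families of probabilities indexed by pairs of ages and establishes a
multivariate CLT for the denominators. It then linearizes the estimators,
expands each covariance into four expectations, and evaluates them by cases
until the off-diagonal terms cancel. A second multivariate CLT and Slutsky's
theorem finish the argument. None of these steps occurs here.

The shortest alternative known to us keeps that outline but replaces the
cancellation by the orthogonality of martingale differences. It starts by
showing that the residual
$\mathbf{1}_{X_i = k \leq C_i} -
\lambda(k)\mathbf{1}_{Y_i \leq k \leq \min(X_i,C_i)}$
has mean zero given the past. This is the same calculation as our
Lemma~\ref{lem:binom}, since the conditional mean of an indicator determines
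its conditional law. Both proofs also use the law of large numbers for $R_k$.
From this common starting point, the martingale proof must still write the
error as a rescaled sum of residual vectors, find their second moments, apply a
multivariate or martingale CLT, and remove the random scaling by Slutsky's
theorem. We need only the binomial case of the one-dimensional CLT and the
one-line inequality \eqref{eq:step}. The saving comes from keeping the
conditional \emph{law} of $D_k$ rather than reducing it to two moments.
Independence is then obtained directly, instead of being deduced from joint
normality and zero correlation. As the de Moivre--Laplace theorem follows from
Stirling's formula, even the results we quote require neither characteristic
functions nor the Cram\'er--Wold device.

A proof in the manner of \citet{bergman_1982} also avoids covariances. It must,
however, construct the extended sequences, verify their independence, and
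justify a limit theorem at a random index. Conditioning on the history makes
the index a constant and removes these tasks.

Finally, the simplification costs no additional assumptions. Hazard rates equal
to zero or one are permitted, which matters because $\lambda(\xi) = 1$ whenever
$\xi = \omega$. The form of the censoring age is used only through the fact
that $Y_i$ determines $C_i$.

\section{Conclusion}
\label{sec:conclusion}

Each feature of the limit law of \citet{lautier_2023} can be read from a
binomial distribution. Normality is the de Moivre--Laplace theorem, the
variance is that of a proportion in $nU_{\tau}(k)$ trials, and independence
holds because earlier ages influence only the number of trials.
Corollary~\ref{cor:rate} adds an explicit bound on the error made by treating
the standardized estimators as independent normal variables in a pool of any
given size.

\appendix

\section{Proofs}
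\label{sec:proofs}

Apart from bounded convergence, the proof of Theorem~\ref{thm:main} quotes two
facts about the number $S_r$ of successes in the first $r$ of a sequence of
independent trials with success probability $p$
\citep[][Chapters VII and VIII]{feller_1968}. The \emph{strong law} states that
$S_r/r \to p$ almost surely. The \emph{de Moivre--Laplace theorem} states that,
for $0<p<1$, the distribution function of $(S_r-rp)/\sqrt{rp(1-p)}$ converges
to $\Phi$. The convergence is uniform because $\Phi$ is continuous.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:main_proof}

Define the \emph{history} before age $k$ to be
\begin{equation*}
H_k = \big( Y_i, \min(X_i,k) \big)_{1 \leq i \leq n}.
\end{equation*}
It takes finitely many values, so all conditioning below is elementary.

\begin{lemma}[Conditional Binomial Law]
\label{lem:binom}
The history $H_k$ determines $R_k$ and every $\hat{\lambda}_{\tau,n}(j)$ with
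$j<k$. Given $H_k$, the count $D_k$ is binomial with $R_k$ trials and success
probability $\lambda(k)$.
\end{lemma}

\begin{proof}
The first claim holds because $Y_i$ determines $C_i$, while $\min(X_i,k)$ tells
us whether $X_i \geq j$ for $j \leq k$ and whether $X_i = j$ for $j<k$.

Fixing the value of $H_k$ places a separate condition on each pair $(X_i,Y_i)$,
so the pairs remain independent. For each of the $R_k$ leases at risk, the
condition is $\{Y_i = y, X_i \geq k\}$ for some $y \leq k$, and \eqref{eq:law}
gives
\begin{equation*}
\Pr(X_i = k \mid Y_i = y, X_i \geq k)
= \frac{\Pr(X=k)\Pr(Y=y)/\alpha}{\Pr(X \geq k)\Pr(Y=y)/\alpha}
= \lambda(k). \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the lemma, $E[D_k] = \lambda(k)E[R_k]$. Thus
$f_{*,\tau}(k) = \lambda(k)U_{\tau}(k)$ and
$\sigma_k^2 = \lambda(k)\{1-\lambda(k)\}/U_{\tau}(k)$. By the strong law,
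$D_k/n \to f_{*,\tau}(k)$ and $R_k/n \to U_{\tau}(k) > 0$ almost surely, which
proves \textit{(i)}.

For \textit{(ii)}, write
$W_k = \sqrt{n}\,\{\hat{\lambda}_{\tau,n}(k)-\lambda(k)\}$, let $\Phi_k$ be the
distribution function of $N(0,\sigma_k^2)$, and fix real numbers
$t_{\Delta+1},\ldots,t_{\xi}$. We claim that
\begin{equation}
\Pr(W_k \leq t_k \mid H_k) \to \Phi_k(t_k) \quad \text{almost surely.}
\label{eq:cond}
\end{equation}
Take a sample path on which $R_k/n \to U_{\tau}(k)$, so that $R_k \to \infty$,
and take $n$ large enough that $R_k \geq 1$. If $\lambda(k)$ is $0$ or $1$,
both sides of \eqref{eq:cond} equal $\mathbf{1}_{t_k \geq 0}$. Otherwise, by
the lemma, the left side is the distribution function of a standardized
binomial with $R_k$ trials, evaluated at
\begin{equation*}
t_k \sqrt{\frac{R_k/n}{\lambda(k)\{1-\lambda(k)\}}} \to \frac{t_k}{\sigma_k},
\end{equation*}
and \eqref{eq:cond} follows from the de Moivre--Laplace theorem.

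Let $A_k$ be the event that $W_j \leq t_j$ for all $\Delta+1 \leq j \leq k$,
with $A_{\Delta}$ the sure event. Since $H_k$ determines whether $A_{k-1}$
occurs, $\Pr(A_k) = E[\mathbf{1}_{A_{k-1}} \Pr(W_k \leq t_k \mid H_k)]$. Hence
\begin{equation}
\big| \Pr(A_k) - \Pr(A_{k-1})\,\Phi_k(t_k) \big|
\leq E \big| \Pr(W_k \leq t_k \mid H_k) - \Phi_k(t_k) \big|.
\label{eq:step}
\end{equation}
The right side tends to zero by \eqref{eq:cond} and bounded convergence.
Induction on $k$ now gives
$\Pr(A_{\xi}) \to \prod_{k=\Delta+1}^{\xi} \Phi_k(t_k)$, which is the
distribution function of $N(\mathbf{0},\mathbf{\Sigma})$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}
\label{sec:rate_proof}

Here we use the Berry--Esseen inequality. For $r \geq 1$ independent and
identically distributed variables with variance $v>0$ and third absolute
central moment $\rho$, the distribution function of the standardized sum is
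everywhere within $\rho/(2v^{3/2}\sqrt{r})$ of $\Phi$.
\citet{korolev_2012} prove this with $0.4784$ in place of $1/2$.

\begin{proof}
Fix $k \in \mathcal{J}$. A Bernoulli variable with mean $\lambda(k)$ has
$v = \lambda(k)\{1-\lambda(k)\}$ and $\rho \leq v$. Lemma~\ref{lem:binom}
therefore yields
\begin{equation*}
\big| \Pr(T_k \leq t_k \mid H_k) - \Phi(t_k) \big|
\leq \{2v(R_k+1)\}^{-1/2}.
\end{equation*}
For $R_k \geq 1$ this uses $4R_k \geq 2(R_k+1)$, and for $R_k = 0$ the right
side exceeds one. As $R_k$ is binomial with parameters $n$ and $U_{\tau}(k)$,
\begin{equation*}
E\bigg[\frac{1}{R_k+1}\bigg]
= \int_0^1 \{1-U_{\tau}(k)+sU_{\tau}(k)\}^n \, ds
\leq \frac{1}{nU_{\tau}(k)}.
\end{equation*}
Jensen's inequality then gives
\begin{equation*}
E\big|\Pr(T_k \leq t_k \mid H_k) - \Phi(t_k)\big|
\leq \{2nU_{\tau}(k)v\}^{-1/2}.
\end{equation*}
The history $H_k$ determines $R_j$ and $D_j$, and hence $T_j$, for every
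$j \in \mathcal{J}$ with $j<k$. Inequality \eqref{eq:step} thus holds with
$T_k$ and $\Phi$ in place of $W_k$ and $\Phi_k$, the ages being restricted to
$\mathcal{J}$. Apply it to these ages in increasing order. Each factor
$\Phi(t_k)$ is at most one, so the total error is at most the sum of the errors
at the individual steps.
\end{proof}

\end{document}
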